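# A Short Proof of the Convex Program for Distributionally Robust Tolls in Affine Traffic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tolls in a congested network are often fixed before the random delays on its edges are known. Chiu, Li, and Ferguson proved that tolls minimizing the worst-case expected equilibrium latency over a Gelbrich ball of delay distributions solve an explicit convex program, and that a translate of the nominal distribution is a worst case. Their theorem concerns acyclic single origin-destination networks with strictly increasing affine latencies, nominal and adversarial distributions with a common bound on their spread, and tolls in a polyhedron that encodes robust use of all edges. We give a short, elementary proof in the same generality. It rests on a one-line identity: the equilibrium has the same total latency as a signed flow that depends on the toll but not on the delays.

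## I. Introduction

A toll designer who is unsure of the distribution of edge delays faces three nested problems. The designer selects a toll, an adversary selects a distribution, and users settle into an equilibrium for each realized delay. Chiu, Li, and Ferguson [1, Thm. 2] collapsed these into one convex program, for affine latencies, delays of bounded spread, and tolls satisfying a utilization constraint.

Their proof, the only one we know of, has four stages:

1. It inverts a saddle-point matrix and shows, by a projection argument, that one block of the inverse is positive semidefinite.
2. It finds the equilibrium from the Karush–Kuhn–Tucker (KKT) conditions of a potential minimization.
3. It computes the equilibrium latency through the Lagrange multipliers.
4. It solves the adversary's problem through a chain of reformulations, using a semidefinite representation due to Olkin and Pukelsheim [2].

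Our contribution is twofold. First, we show that the equilibrium latency equals the latency of a signed flow that does not depend on the delays (Thm. 1). The proof factors a difference of squares. Affinity in the delays and convexity in the toll can then both be read off. Second, we deduce the full theorem of [1] from this identity and the Cauchy–Schwarz inequality (Thm. 2). The block inverse, the projection argument, the potential, the KKT conditions, and the semidefinite program all drop out. Beyond basic linear algebra, including the polar decomposition, we use only the decomposition of a flow into paths.

Several ingredients are due to others. The model, the equilibrium formula, its nonnegativity estimate, and the Cauchy–Schwarz step come from [1]. Our signed flow appears there as the coefficient vector of the delays, and our identity is algebraically equivalent to [1, Thm. 1]. What we add is its form and its proof. The electrical description of affine equilibria is well established [3], [4], and the orthogonality we use is Tellegen's theorem [5]. Uniqueness of the equilibrium follows the classical monotonicity argument [6]. Writing the Gelbrich covariance term as a squared Frobenius norm is standard [7], and it is known that Gelbrich ambiguity adds a norm penalty to a linear loss [8]. We prove directly what we need from each of these works.

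*Notation.* Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $P^{1/2}$ for the positive semidefinite square root of $P\succeq0$.

## II. Problem Setup

### A. Network Structure

Let $(V,E)$ be a finite directed acyclic network, with parallel edges allowed. The origin $s$ is the only node without incoming edges, and the destination $d\ne s$ is the only node without outgoing edges. In particular, every node has a directed path to $d$.

For $i\in V\setminus\{d\}$ and $e\in E$, let $R_{ie}$ be $1$ if $e$ leaves $i$, $-1$ if $e$ enters $i$, and $0$ otherwise. For an edge $e$ from $i$ to $j$, we then have
$$(R^\top p)_e=p_i-p_j,\qquad\text{where } p_d:=0. \tag{1}$$
The demand vector $\eta\in\mathbb R^{V\setminus\{d\}}$ has $\eta_s>0$ and all other entries zero.

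We call $x\in\mathbb R^E$ a *signed flow* if $Rx=\eta$, and a *circulation* if $Rx=0$. The *feasible flows* form the set
$$F:=\{f\in\mathbb R^E: f\ge0,\ Rf=\eta\}.$$
By flow decomposition [9] and acyclicity, these are exactly the edge flows obtained by splitting the demand $\eta_s$ among $s$–$d$ paths.

### B. Selfish Routing and Tolls

Each edge has a latency function $\ell_e$, a disturbance $\alpha_e\in\mathbb R$, and a toll $\tau_e\ge0$. Under a flow $f$, users face the edge costs $\ell(f)+\alpha+\tau$. We call $f\in F$ a *Nash flow* if it arises from a splitting of the demand that uses only cheapest paths. At these fixed costs no other splitting is cheaper, so a Nash flow satisfies
$$(f-x)^\top\big(\ell(f)+\alpha+\tau\big)\le0\qquad\text{for all }x\in F. \tag{2}$$
The system-wide latency and its worst equilibrium value are
$$L(f;\alpha):=f^\top\big(\ell(f)+\alpha\big),\qquad g(\alpha,\tau):=\max\{L(f;\alpha): f\text{ is a Nash flow}\}.$$

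### C. Modeling Distributional Uncertainty

The designer has a nominal disturbance distribution $\hat\mu$ with mean $\hat\theta$ and covariance $\hat\Sigma$. For $\epsilon\ge0$, the *Gelbrich ball* $\mathrm{GB}_\epsilon(\hat\mu)$ consists of the distributions whose mean $\theta$ and covariance $\Sigma$ satisfy
$$\|\theta-\hat\theta\|^2+\operatorname{tr}\Big(\Sigma+\hat\Sigma-2\big(\hat\Sigma^{1/2}\Sigma\hat\Sigma^{1/2}\big)^{1/2}\Big)\le\epsilon^2. \tag{3}$$
For $\delta\ge0$, let $\mathcal M(\delta)$ be the set of distributions under which $\|\alpha-\mathbb E[\alpha]\|\le\delta$ almost surely. The adversary chooses from
$$\mathcal U:=\mathrm{GB}_\epsilon(\hat\mu)\cap\mathcal M(\delta).$$
Nothing below changes if all distributions, including $\hat\mu$, are required to have continuous densities, since we only construct translates.

## III. Preliminaries and Assumptions

Sec. III-A states the assumptions and two elementary facts. Sec. III-B defines the toll design problem.

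### A. Assumptions and Their Consequences

**Assumption 1 (Linear Latencies).** $\ell(f)=Bf$, where $B$ is diagonal with positive diagonal entries.

Affine latencies are covered by absorbing their constant terms into $\alpha$. We use the formula $L(x;\alpha)=x^\top Bx+\alpha^\top x$ for all $x\in\mathbb R^E$.

**Assumption 2 (Nominal Spread).** $\hat\mu\in\mathcal M(\delta)$.

Assumption 2 is implicit in [1], where $\delta$ is the maximum spread of the disturbance distribution. It is also forced by the conclusion of [1, Thm. 2], because a translate of $\hat\mu$ lies in $\mathcal M(\delta)$ only if $\hat\mu$ does. Remark 3 describes what happens without it.

If $R^\top p=0$, then $p=0$ by (1), since every node has a path to $d$. Hence $A:=RB^{-1}R^\top$ is positive definite, and we may define
$$h:=B^{-1}R^\top A^{-1}\eta,\qquad \Gamma:=B^{-1}-B^{-1}R^\top A^{-1}RB^{-1}.$$

**Proposition 1.** *Under Assumption 1, for every $c\in\mathbb R^E$, the vector $x=h-\Gamma c$ is a signed flow, and $Bx+c=R^\top p$ for some $p$. In particular, $Bx+c$ is orthogonal to every circulation.*

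*Proof.* The definitions give $Rh=\eta$, $R\Gamma=0$, and $Bx+c=R^\top A^{-1}(\eta+RB^{-1}c)$. If $Rz=0$, then $z^\top R^\top p=0$. ∎

**Proposition 2.** *The mean $\theta$ of any distribution in $\mathrm{GB}_\epsilon(\hat\mu)$ satisfies $\|\theta-\hat\theta\|\le\epsilon$.*

*Proof.* Take a polar decomposition $\Sigma^{1/2}\hat\Sigma^{1/2}=U(\hat\Sigma^{1/2}\Sigma\hat\Sigma^{1/2})^{1/2}$ with $U$ orthogonal. The trace in (3) equals
$$\operatorname{tr}\big(\Sigma+\hat\Sigma-2U^\top\Sigma^{1/2}\hat\Sigma^{1/2}\big)=\|\Sigma^{1/2}-U\hat\Sigma^{1/2}\|_F^2\ge0.\qquad∎$$

### B. Problem Statement

As in [1], the admissible tolls form the polyhedron
$$\mathcal T(\epsilon,\delta):=\big\{\tau\ge0:\ h-\Gamma(\hat\theta+\tau)\ge\|\Gamma\|(\epsilon+\delta)\mathbf 1\big\}, \tag{4}$$
and the *distributionally robust tolls* are
$$S^\star(\epsilon):=\operatorname*{arg\,min}_{\tau\in\mathcal T(\epsilon,\delta)}\ \max_{\mu\in\mathcal U}\ \mathbb E_{\alpha\sim\mu}[g(\alpha,\tau)]. \tag{5}$$
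In [1], a strict feasibility assumption and a bound $\epsilon\le\epsilon_{\max}$ ensure that (4) is nonempty. Our proof uses neither, and applies to all $\epsilon,\delta\ge0$.

## IV. Main Results

We first prove the latency identity, which involves no probability (Sec. IV-A). We then derive the convex program (Sec. IV-B).

### A. Characterization of Equilibrium Latency

To each toll we attach the vector
$$q(\tau):=h+\Gamma\tau .$$
It is a signed flow, by Prop. 1 with $c=-\tau$. In particular, it is nonzero.

**Theorem 1 (Reflection Identity).** *Suppose Assumption 1 holds and $f:=h-\Gamma(\alpha+\tau)\ge0$. Then $f$ is the unique Nash flow, and*
$$g(\alpha,\tau)=L\big(q(\tau);\alpha\big). \tag{6}$$

*Proof.* By Prop. 1, $f\in F$ and $Bf+\alpha+\tau=R^\top p$ for some $p$. By (1), every $s$–$d$ path then costs $p_s$, so $f$ is a Nash flow. If $f'$ is any Nash flow, then $z:=f'-f$ is a circulation, and (2) and Prop. 1 give
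$$z^\top Bz=z^\top(Bf'+\alpha+\tau)-z^\top(Bf+\alpha+\tau)\le0 .$$
Hence $f'=f$. Finally, with $q=q(\tau)$,
$$L(f;\alpha)-L(q;\alpha)=(f-q)^\top\big[(Bf+\alpha+\tau)+(Bq-\tau)\big]=0,$$
because Prop. 1 makes both summands in the bracket orthogonal to the circulation $f-q$. ∎

**Remark 1.** The midpoint of $f$ and $q$ is $h-\Gamma\alpha/2$. By Prop. 1 with $c=\alpha/2$, this point minimizes the quadratic $L(\cdot\,;\alpha)$ over signed flows. Thus $q$ is the mirror image of the equilibrium in the signed system optimum. As $\alpha$ varies, the equilibrium moves twice as fast as that optimum, so the mirror image stays fixed.

### B. Characterization of Distributionally Robust Tolls

We can now prove the main theorem of [1].

**Theorem 2 (Chiu, Li, and Ferguson [1, Thm. 2]).** *Let $\epsilon,\delta\ge0$, and suppose Assumptions 1 and 2 hold. Then $S^\star(\epsilon)$ is the set of minimizers of the convex program*
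$$\min_{\tau\in\mathcal T(\epsilon,\delta)}\quad \epsilon\|\Gamma\tau+h\|+\tau^\top\Gamma\tau+\hat\theta^\top\Gamma\tau. \tag{7}$$
*For every $\tau\in\mathcal T(\epsilon,\delta)$, the inner maximum in (5) is attained by the translate of $\hat\mu$ with mean*
$$\hat\theta+\epsilon\,\frac{\Gamma\tau+h}{\|\Gamma\tau+h\|}, \tag{8}$$
*and every maximizing distribution has this mean.*

*Proof.* Fix $\tau\in\mathcal T(\epsilon,\delta)$, write $q=q(\tau)\ne0$, and let $\mu\in\mathcal U$ have mean $\theta$. By Prop. 2 and the definition of $\mathcal M(\delta)$, we have $\|\alpha-\hat\theta\|\le\epsilon+\delta$ almost surely. Each entry of $\Gamma(\alpha-\hat\theta)$ is then at most $\|\Gamma\|(\epsilon+\delta)$, so (4) gives $h-\Gamma(\alpha+\tau)\ge0$. Thm. 1 and the Cauchy–Schwarz inequality yield
$$\mathbb E_{\alpha\sim\mu}[g(\alpha,\tau)]=L(q;\hat\theta)+q^\top(\theta-\hat\theta)\ \le\ L(q;\hat\theta)+\epsilon\|q\|, \tag{9}$$
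with equality exactly when $\theta$ is given by (8).

The translate of $\hat\mu$ with that mean lies in $\mathcal M(\delta)$ by Assumption 2. It also satisfies (3), since its covariance is $\hat\Sigma$ and the trace vanishes. The right side of (9) is therefore the inner maximum in (5). It is convex in $q$, and hence in $\tau$.

It remains to compare this maximum with (7). By Prop. 1, both $Bq-\tau$ and $Bh$ are orthogonal to the circulation $q-h=\Gamma\tau$. Therefore
$$L(q;\hat\theta)-L(h;\hat\theta)=(q-h)^\top(Bq+Bh+\hat\theta)=(\tau+\hat\theta)^\top\Gamma\tau .$$
So the inner maximum equals the objective of (7) plus the constant $L(h;\hat\theta)$. ∎

**Remark 2.** The proof evaluates the inner maximum at each admissible toll. The two problems therefore still have the same minimizers if further constraints, such as untolled edges, are imposed on both.

**Remark 3.** Suppose Assumption 2 is dropped but $\mathcal U\neq\emptyset$. Let $\rho\le\epsilon$ be the supremum of $\|\theta-\hat\theta\|$ over $\mathcal U$. The bound (9) then holds with $\rho$ in place of $\epsilon$. Moreover, any $\mu\in\mathcal U$ stays in $\mathcal U$ when translated to have mean $\hat\theta+\|\theta-\hat\theta\|\,q/\|q\|$. The inner supremum is thus $L(q;\hat\theta)+\rho\|q\|$, and (7) remains valid with $\rho$ replacing $\epsilon$ in its objective.

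## V. Example

Consider two parallel edges with $B=I$, $\eta_s=70$, $\hat\theta=(6,30)$, $\epsilon=20$, and $\delta=1$. Then
$$h=(35,35),\qquad \Gamma=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$
With $t=(\tau_1-\tau_2)/2$, we have $q(\tau)=(35+t,\,35-t)$, and (7) becomes
$$\min_{-2\le t\le26}\quad 20\sqrt{2450+2t^2}+2t^2-24t .$$
The derivative vanishes at $t=5$. Thus $\tau=(10,0)$ is optimal, $q=(40,30)$, and the worst-case mean is $(22,42)$. The table evaluates both sides of (6) under this toll.

| Disturbance $\alpha$ | Nash flow $f$ | $L(f;\alpha)$ | $L(q;\alpha)$ |
|---|---|---|---|
| $(6,30)$ | $(42,28)$ | $3640$ | $3640$ |
| $(26,30)$ | $(32,38)$ | $4440$ | $4440$ |
| $(22,42)$ | $(40,30)$ | $4640$ | $4640$ |

The equilibrium changes from row to row, while its latency is always that of the single flow $q$. The last row gives the optimal worst-case expected latency, $4640$.

## VI. Conclusion and Future Work

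In the setting of [1], each admissible toll determines one signed flow whose latency equals the equilibrium latency for every admissible disturbance. The convex program and the worst-case distribution follow from this identity and the Cauchy–Schwarz inequality. The argument needs the total latency to be quadratic and $h-\Gamma(\alpha+\tau)$ to be nonnegative. It would be interesting to find a substitute for (6) when latencies are nonlinear or when disturbances change the set of cheapest paths.
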